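# Representing Spectral Solutions by Hidden Markov Models with One Arbitrarily Small Negative Transition

Claude

*Autonomous unpublished manuscript*

## Abstract

Hidden Markov models (HMMs) are a standard description of sequential data, and spectral algorithms learn them quickly. The output of such an algorithm, however, need not be a valid HMM. Exterior point methods respond by admitting negative parameters and penalizing their total size. In this work, we ask how small that penalty can be when all moments must be matched exactly but hidden states may be added. We show that it can be made arbitrarily small for every process of finite rank, including processes with no finite classical or quantum model. For a stationary ergodic process of rank $d$, one negative transition and one negative initial weight suffice, and total negativity $\epsilon$ takes at most $\epsilon^{-(d-2)/2-o(1)}$ states. The result extends to sufficiently accurate spectral estimates, even those that predict negative probabilities. For non-ergodic processes we determine the worst-case number of negative transitions.

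## 1 INTRODUCTION & RELATED WORK

Spectral algorithms recover a linear representation of a sequence model from its moments (Hsu et al., 2009). The parameters they return can be negative. Shaban et al. (2015) proposed to keep such parameters $\boldsymbol z$ and to optimize from outside the valid set. Their objective adds to the moment error a penalty on the column sums and a penalty $|\boldsymbol z|_-$, the absolute sum of all negative parameters. For a fixed number of states and third-order moments, they show that large penalty weights bring bounded iterates arbitrarily near the valid set, possibly at some cost in fit.

This suggests a question about the exterior itself. *Which models can be brought arbitrarily near the valid set, as measured by $|\boldsymbol z|_-$, at no cost in fit?*

Reaching the valid set is the classical positive realization problem, which requires an invariant polyhedral cone (Heller, 1965). Some stationary ergodic processes of finite rank are not HMMs of any size (Fox and Rubin, 1968; Dharmadhikari and Nadkarni, 1970; see also Jaeger, 2000). Some do not even have a finite-dimensional quantum model (Fanizza et al., 2022). One might expect these processes to need a definite amount of negativity. We show that they do not.

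### 1.1 MODELS WITH NEGATIVE PARAMETERS

The closest result we know is due to Rabusseau and Denis (2014), building on Bailly and Denis (2011). They write every rational distribution on *finite* strings as a signed mixture of two probabilistic automata, with no bound on the negative weight. For infinite sequences such mixtures are not enough (Theorem 9).

Onggadinata et al. (2024) use negative transitions to reduce the memory of processes that already have classical models. Kulikov et al. (2023) enlarge the state space of a quantum circuit representation to lower the negativity of the worst column. For arithmetic circuits, Valiant (1980) and Hrubeš (2020) study the power of one subtraction and of arbitrarily small perturbations of monotone computations.

A standard argument also controls the worst column. One approximates the set of predictive states by a polytope and uses its vertices as hidden states. This gives negativity $O(\epsilon)$ in each of $O(\epsilon^{-(d-2)/2})$ columns. The penalty sums over columns, so the resulting bound is $O(\epsilon^{2-d/2})$, which does not tend to zero once $d\ge4$.

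### 1.2 THE PROPOSED CONSTRUCTION

We remove the negative entries from all but one column in the ergodic case, at the price of a factor $\epsilon^{-o(1)}$ in size (Theorem 7). The construction has two stages.

In the first stage, we add small positive errors to make the polytope model nonnegative. The errors of many future steps are then cancelled in advance by subtracting one small series $Q$, the *reserve*, which does not depend on the current state.

In the second stage, we split a common component, the *hub*, off every state in a region that the model soon visits. Only the hub subtracts the reserve. This adapts the splitting idea of Nummelin (1978). The predictive states need not have a common nonnegative component within their own span, so we build one outside it. For this we use the merging theorem of Blackwell and Dubins (1962) and a contraction argument in the style of the avalanche principle (Goldstein and Schlag, 2001).

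### 1.3 BASICS AND NOTATION

Let $\Sigma$ be an alphabet of $n_o$ symbols. A *series* is a function $f:\Sigma^*\to\mathbb R$ with $f(w)=\sum_a f(wa)$ for all $w$. Its *mass* $m(f)$ is its value on the empty word. Its *rank* is the dimension of the span of the series $f(u\,\cdot)$, $u\in\Sigma^*$. A *process* is a nonnegative series of mass one, which we identify with a probability measure on $\Sigma^{\mathbb N}$.

We write $w\cdot f$ for the series that emits $w$ and then follows $f$. It equals $f(v)$ at $wv$, equals $m(f)$ on prefixes of $w$, and vanishes elsewhere. The nonnegative combinations of a set $X$ form $\operatorname{cone}X$.

A *signed HMM* with $n_s$ states is a triple $\boldsymbol z=(\boldsymbol O,\boldsymbol T,\boldsymbol\pi)$ of real arrays of sizes $n_o\times n_s$, $n_s\times n_s$ and $n_s\times1$, whose columns all sum to one. With $\boldsymbol o_a$ denoting row $a$ of $\boldsymbol O$, it generates the series

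$$f_{\boldsymbol z}(a_1\dots a_t)=\mathbf 1^\top\boldsymbol T\operatorname{diag}(\boldsymbol o_{a_t})\cdots\boldsymbol T\operatorname{diag}(\boldsymbol o_{a_1})\boldsymbol\pi. \tag{1}$$

The column-sum penalty vanishes on these models. A signed HMM is *valid* if $|\boldsymbol z|_-=0$.

## 2 THE SPECTRAL REPRESENTATION

In this section we collect the properties of a finite-rank process that the construction needs. Rank-one processes are i.i.d., so we fix a process $P$ of rank $d\ge2$.

### 2.1 OPERATORS AND THEIR ESTIMATES

Let $V$ be the span of the series $P(u\,\cdot)$. Its elements are finite signed measures. We give it the total variation norm, under which processes have norm one. The observable operators $A_wx=x(w\,\cdot)$ and the shift $A=\sum_aA_a$ act on $V$ with norm at most one.

Let $K$ be the cone of nonnegative measures in $V$, and let $B=\{x\in K:m(x)=1\}$. Since $K$ spans $V$, we can fix $c\in B$ in the interior of $K$ and $\kappa\ge1$ such that

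$$\kappa\|x\|\,c\pm x\in K\qquad\text{for all }x\in V. \tag{2}$$

Define
$$r=\dim\ker(I-A),\qquad 1\le r\le d.$$
If $P$ is stationary and ergodic, then $r=1$. Indeed, $A_uP\le P$, so every element of $V$ has a bounded density with respect to $P$. An invariant measure with such a density is a multiple of $P$.

A *$\delta$-estimate* of $P$ consists of a vector $\hat x\in V$ and operators $\hat A_a$ on $V$ with

$$\|\hat x-P\|\le\delta,\qquad\|\hat A_a-A_a\|\le\delta,\qquad m(\hat x)=1,\qquad\sum_am(\hat A_ax)=m(x)\ \text{ for all }x.$$

Up to a change of basis, this is the form of a normalized spectral estimate. Put $\hat A_{a_1\dots a_t}=\hat A_{a_t}\cdots\hat A_{a_1}$, and let $S(x)$ be the series $w\mapsto m(\hat A_wx)$. The estimate predicts the series $\hat P=S(\hat x)$, which may take negative values. The exact representation is a $\delta$-estimate for every $\delta$, with $\hat P=P$.

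We use one published approximation result.

**Proposition 1.** (Bronshtein and Ivanov, 1975) *Fix a ball in a normed space of dimension $l\ge1$. There is a constant $C$ such that, for $0<\rho<1$, every compact convex subset $X$ of the ball is contained in a polytope that has at most $C\rho^{-(l-1)/2}$ vertices and lies within distance $\rho$ of $X$.*

### 2.2 WORDS THAT FORGET THE PAST

For a word with $c(w)>0$, define $p_w=A_wc/c(w)\in B$ and $\ell_w(x)=x(w)/c(w)$. Define the operator $E_w$ by

$$A_wx=c(w)\big(\ell_w(x)\,p_w+E_wx\big). \tag{3}$$

Then $\ell_w(c)=1$, $\|\ell_w\|\le\kappa$ and $m(E_wx)=0$. Call $w$ *$\tau$-good* if $c(w)>0$ and $\|E_w\|\le\tau$.

**Lemma 2.** *There are symbols $a_1,\dots,a_r$, linear functionals $\phi_1,\dots,\phi_r$ of norm at most $\kappa$, and an integer $J$ with the following properties.*

a. *For every $x\in B$ there are $i\le r$ and $0\le j<J$ with $\phi_i(A_{a_i}A^jx)\ge1/(rJ)$.*

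b. *For all $\tau,\gamma>0$ there is $L\ge1$ such that the $\tau$-good words of length $L$ have $c$-probability at least $1-1/(8\kappa)$ and include words $u_1,\dots,u_r$ with $\|\ell_{u_i}-\phi_i\|\le\gamma$.*

All lemmas and theorems are proved in the Appendix.

Fix $\alpha\in(0,1)$, and set $\gamma=1/(16rJ)$ and $\sigma=1/(8\kappa)$. Choose $\tau>0$ so small that

$$3\tau\le\gamma\sigma,\qquad\zeta:=136\kappa\tau\le2^{-1/\alpha}. \tag{4}$$

Take $L$ and $u_i$ from Lemma 2. From now on, *good* means $\tau$-good and of length $L$.

The *labels* of step $0$ are the indices $1,\dots,r$. The labels of each later step are the good words. Their successors are

$$\Gamma(i)=\{u_i\},\qquad\Gamma(w)=\{w'\text{ good}:\ell_{w'}(p_w)\ge1/4\}.$$

The next lemma says that, along successive labels, a signed state $x-\gamma c$ quickly becomes almost nonnegative. This will let us split $\gamma c$ off $x$.

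**Lemma 3.** *For each $t\ge0$ and each label $s$ of step $t$, there is a compact convex set $B_{t,s}\supseteq B$ of vectors of mass one and norm at most $5/2$, such that:*

a. *$(x-\gamma c)/(1-\gamma)\in B_{0,i}$ whenever $m(x)=1$, $\|x\|\le2$ and $\phi_i(x)\ge4\gamma$.*

b. *$A_wB_{t,s}\subseteq\operatorname{cone}B_{t+1,w}$ for $w\in\Gamma(s)$.*

c. *$B_{t+1,w}$ lies within distance $\zeta^t$ of $B$.*

d. *The sum of $c(w_0\dots w_n)$ over sequences with $w_0=u_i$ and $w_{j+1}\in\Gamma(w_j)$ is at least $c(u_i)2^{-n}$.*

## 3 EXACT EXTERIOR MODELS

We now build the signed HMM. Let $\rho>0$ be sufficiently small, and fix a $\rho/(2L)$-estimate of $P$. The threshold on $\rho$ and all constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $P$ and $\alpha$. Set

$$\eta=5\kappa\rho,\qquad n=\lceil\log(1/\rho)/\log(1/\zeta)\rceil.$$

Then $\zeta^n\le\rho$ and, by (4), $2^{-n}\ge\rho^\alpha/2$.

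### 3.1 ROUNDING TO POLYTOPES

We apply Proposition 1 in the hyperplane $m=1$. Let $\Pi$ be a polytope that contains the $\rho$-neighborhood of $B$ in this hyperplane and lies within $2\rho$ of $B$. For $t\le n$, let $\Pi_{t,s}\supseteq B_{t,s}$ be a polytope within $\rho$ of $B_{t,s}$. Put $\Pi_{n+1,w}=\Pi$. Each of these polytopes has at most

$$N=O(\rho^{-(d-2)/2})$$

vertices. The letters $q,q'$ always denote vertices of $\Pi$.

For words of length $1$ or $L$, define the inflated operators

$$A'_wx=\hat A_wx+\eta\,m(x)\,c.$$

By part (a) of the next lemma, we can fix weights $\beta_q(a,q')\ge0$ with $A'_aq=\sum_{q'}\beta_q(a,q')\,q'$. They define a weighted graph on the vertices of $\Pi$, in which the weight of a path is the product of its edge weights. Call a move $(a,q')$ an *exit* if $a=a_i$ and $\phi_i(q')\ge4\gamma$ for some $i$.

**Lemma 4.**

a. *The operator $A'_w$ preserves $\operatorname{cone}\Pi$, and $A'_wx-A_wx\in K$ for $x\in K$. For $t\le n$ and $w\in\Gamma(s)$, it maps $\Pi_{t,s}$ into $\operatorname{cone}\Pi_{t+1,w}$. Moreover, $m(A'_wy)\le4$ for every $y$ in any of these polytopes.*

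b. *There is a positive integer $k'=O(\log(1/\rho))$ such that, from each vertex, the paths of length $k'$ with no exit have total weight at most $\eta^2/N$.*

### 3.2 THE RESERVE

Put $k=n+1+k'$. Let $W_t=\Sigma^L$ for $0\le t\le n$, and $W_t=\Sigma$ for $n<t<k$. Given a series $Q$, set $R_k(x)=0$ and $D_k(q)=Q$, and define backwards

$$R_t(x)=\sum_{w\in W_t}w\cdot\big[R_{t+1}(A'_wx)+\eta\,m(x)\,(S(c)+Q)\big]\qquad(0\le t<k), \tag{5}$$

$$D_t(q)=\sum_{(a,q')\text{ not an exit}}\beta_q(a,q')\;a\cdot D_{t+1}(q')\qquad(n<t<k). \tag{6}$$

The series $R_t$ pays for inflating the operators, and $D_t$ pays for paths that fail to exit. Note that $R_t$ is linear in $x$. Linearity lets one series cover every starting vertex, which avoids the factor $N$ lost in Section 1.1.

**Lemma 5.** *There is a series $Q$ with $0<m(Q)=O(\rho\log(1/\rho))$ such that*

$$Q=R_0(2\kappa c)+\frac4\eta\sum_qD_{n+1}(q). \tag{7}$$

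Fix this $Q$ and put $G_t=S+R_t$. Since $S(x)=\sum_{w\in W_t}w\cdot S(\hat A_wx)$, Equation (5) gives

$$G_t(x)=\sum_{w\in W_t}w\cdot\big[G_{t+1}(A'_wx)+\eta\,m(x)\,Q\big],\qquad G_k=S. \tag{8}$$

### 3.3 THE HUBS

Let $H_{t,s}$ be the part of $G_t$ that follows successive labels. That is, $H_{n+1,w}=G_{n+1}$ and

$$H_{t,s}(x)=\sum_{w\in\Gamma(s)}w\cdot\big[H_{t+1,w}(A'_wx)+\eta\,m(x)\,Q\big]\qquad(t\le n). \tag{9}$$

The remainder $\bar H_{t,s}=G_t-H_{t,s}$ satisfies $\bar H_{n+1,w}=0$ and

$$\bar H_{t,s}(x)=\sum_{w\in\Gamma(s)}w\cdot\bar H_{t+1,w}(A'_wx)+\sum_{w\in\Sigma^L\setminus\Gamma(s)}w\cdot\big[G_{t+1}(A'_wx)+\eta\,m(x)\,Q\big]. \tag{10}$$

The *hubs* are the $r$ series

$$h_i=\gamma H_{0,i}(c)-Q. \tag{11}$$

Let $\mathscr F$ consist of the nonzero series in the following list, where $y$ ranges over the vertices of $\Pi_{t,s}$:

- $R_t(q)$ for $0\le t<k$;
- $G_t(q)$, $\bar H_{t,s}(q)$ and $H_{t,s}(y)$ for $0\le t\le n$;
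- $D_t(q)$ and $G_t(q)+D_t(q)$ for $n<t<k$.

Thus $|\mathscr F|=O(kN)$. Write $\mathscr C=\operatorname{cone}\mathscr F$. Call $w\cdot g$ *ordinary* if $g\in\mathscr F$ and $1\le|w|\le L$.

**Lemma 6.**

a. *Every member of $\mathscr F$ has positive mass and is a nonnegative combination of ordinary series and the series $a_i\cdot h_i$.*

b. *$Q$ is a nonnegative combination of ordinary series.*

c. *$S(x)+Q\in\mathscr C$ for every $x\in\Pi$, and $H_{0,i}(c)\in\mathscr C$.*

d. *$m(h_i)=\Omega(\rho^\alpha)$.*

The ordinary series, the series $a_i\cdot h_i$, and one further series that dominates $Q$ become the hidden states. This gives our main result.

**Theorem 7.** *Let $P$ be a process of rank $d\ge2$, let $r=\dim\ker(I-A)$, and let $0<\theta<1$. For all sufficiently small $\epsilon>0$ and every $\epsilon^{1+\theta}$-estimate of $P$, there is a signed HMM $\boldsymbol z$ with*

$$f_{\boldsymbol z}(w)=\hat P(w)\ \text{ for all }w,\qquad|\boldsymbol z|_-\le\epsilon,\qquad n_s\le\epsilon^{-(d-2)/2-\theta}.$$

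*The matrix $\boldsymbol O$ is nonnegative, $\boldsymbol\pi$ has one negative entry, and $\boldsymbol T$ has $r$ negative entries, all in the same row. In particular this holds with $\hat P=P$. If $P$ is stationary and ergodic, then $\boldsymbol T$ has a single negative entry.*

## 4 HOW MUCH NEGATIVITY IS NEEDED

We first answer the question posed in the introduction.

**Corollary 8.** *A series is generated by signed HMMs with arbitrarily small $|\boldsymbol z|_-$ if and only if it is a process of finite rank.*

*Proof.* Theorem 7 gives one direction. Conversely, $f_{\boldsymbol z}$ has rank at most $n_s$. Every column of $\boldsymbol z$ has $\ell_1$-norm at most $1+2|\boldsymbol z|_-$, so

$$1=\sum_{|w|=t}f_{\boldsymbol z}(w)\le\sum_{|w|=t}|f_{\boldsymbol z}(w)|\le(1+2|\boldsymbol z|_-)^{2t+1}. \tag{12}$$

Letting $|\boldsymbol z|_-\to0$ shows that no value is negative. □

For a finite-rank process that is not an HMM, the infimum of the penalty is therefore zero and is not attained. By compactness, the number of states must diverge along any minimizing sequence.

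The accuracy required in Theorem 7 is nearly the weakest possible. If a $\delta$-estimate assigns a fixed word the value $-\Omega(\delta)$, then (12) forces $|\boldsymbol z|_-=\Omega(\delta)$.

The number of negative transitions is optimal in the worst case.

**Theorem 9.** *Let $P_1,\dots,P_r$ be stationary ergodic processes of finite rank on disjoint alphabets, none of which is generated by a valid HMM. Let $P$ be their uniform mixture. Then $\dim\ker(I-A)=r$, and every signed HMM generating $P$ with $|\boldsymbol z|_-<\sqrt2-1$ has at least $r$ negative entries in $(\boldsymbol O,\boldsymbol T)$. For $r=1$, no bound on $|\boldsymbol z|_-$ is needed.*

The examples cited in Section 1 supply such processes. The case $r=1$ shows that a signed mixture of valid HMMs cannot replace the negative transition, however large its weights.

## 5 CONCLUSION

We have identified the models that an exterior penalty can bring arbitrarily near the valid set with no loss of fit. They are exactly the finite-rank processes. In the stationary ergodic case, the whole gap between HMMs and observable operator models is bridged by one negative transition and one negative initial weight, both as small as desired. A small exterior penalty is thus no evidence that an exact valid model exists, unless the number of states is also controlled.

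Our result concerns representation and is not a learning algorithm. The threshold on $\epsilon$ depends on the process. We have not shown that the exponent $(d-2)/2$ is optimal, nor that the negative initial weight is necessary.

## Appendix

**Proof of Lemma 2.** Draw an infinite sequence $\omega$ from $c$, and let $\omega_L$ be its prefix of length $L$. By (2), each $x\in V$ has a bounded density with respect to $c$. The martingale $\ell_{\omega_L}(x)$ converges to this density almost surely and in mean. Applying this to a basis gives a random linear functional $\ell_\omega=\lim_L\ell_{\omega_L}$.

By (3),

$$c(w)\|E_wx\|=\|A_w(x-\ell_w(x)c)\|=\int_{\omega\text{ begins with }w}|\ell_\omega(x)-\ell_w(x)|\,dc.$$

The sum over $|w|=L$ tends to zero as $L\to\infty$. Since $V$ is finite-dimensional, $\|E_{\omega_L}\|\to0$ in probability.

Let $\Phi$ be the support of the law of $\ell_\omega$. Every neighborhood of a point of $\Phi$ has positive probability. Hence (b) holds for any $\phi_1,\dots,\phi_r\in\Phi$ once $L$ is large.

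The members of $\Phi$ are nonnegative on $K$ and have norm at most $\kappa$. They separate the points of $V$, because a measure with zero density is zero. A series killed by every $A_a$ is also zero, so the functionals $\phi A_a$, with $\phi\in\Phi$ and $a\in\Sigma$, separate points too. Choose $r$ of them, $\phi_iA_{a_i}$, whose restrictions form a basis of the dual of $\ker(I-A)$. Let $\psi$ be their sum.

Since $\|A\|\le1$, the averages $J^{-1}\sum_{j<J}A^j$ converge to an operator $\Theta$, which maps $B$ into $B\cap\ker(I-A)$. For $x\in B$, the numbers $\phi_i(A_{a_i}\Theta x)$ are nonnegative and not all zero. Thus $\psi\Theta$ has a positive minimum on the compact set $B$. For large $J$ we obtain $\sum_{j<J}\psi(A^jx)\ge1$ throughout $B$. One of the $rJ$ terms is at least $1/(rJ)$, which proves (a). □

**Proof of Lemma 3.** For a good word $w$, let

$$U_w=\{x:m(x)=1,\ \|x-p_w\|\le\sigma\}.$$

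If $\ell_w(x)>0$, then by (3), $A_wx$ is a positive multiple of the mass-one vector

$$F_w(x)=p_w+E_wx/\ell_w(x).$$

Let $w'\in\Gamma(w)$. On $U_w$ we have $\|x\|\le2$ and $\ell_{w'}(x)\ge1/4-\kappa\sigma=1/8$. Therefore, for $x,x'\in U_w$,

$$\|F_{w'}(x)-p_{w'}\|\le16\tau\le\sigma,$$

$$\|F_{w'}(x)-F_{w'}(x')\|\le(8\tau+128\kappa\tau)\|x-x'\|\le\zeta\|x-x'\|.$$

So $F_{w'}$ maps $U_w$ into $U_{w'}$, maps $B\cap U_w$ into $B\cap U_{w'}$, and contracts distances by the factor $\zeta$. For $t\ge1$ define

$$B_{t,w}=\operatorname{conv}\big(B\cup\{x\in U_w:\operatorname{dist}(x,B\cap U_w)\le\sigma\zeta^{t-1}\}\big).$$

This gives (c), and also (b) for $t\ge1$. Note that $U_w\subseteq B_{1,w}$, since $p_w\in B\cap U_w$.

Let $B_{0,i}$ be the convex hull of $B$ and the vectors listed in (a). Their norms are at most $(2+\gamma)/(1-\gamma)<5/2$. For $x$ as in (a) and $y=x-\gamma c$,

$$\ell_{u_i}(y)\ge\phi_i(x)-2\gamma-\gamma\ge\gamma.$$

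Hence $\|F_{u_i}(y)-p_{u_i}\|\le3\tau/\gamma\le\sigma$, which proves (b) for $t=0$.

For (d), consider a sequence $w_0,\dots,w_j$ as in the statement. By induction, the conditional law $x$ of its continuation under $c$ lies in $B\cap U_{w_j}$. Since $x\le\kappa c$, the next block of length $L$ fails to be good with probability at most $1/8$. A good block $w'\notin\Gamma(w_j)$ has probability

$$x(w')=c(w')\ell_{w'}(x)\le c(w')(1/4+\kappa\sigma)=\tfrac38\,c(w').$$

So the next block lies in $\Gamma(w_j)$ with probability at least $1/2$, and (d) follows. □

**Proof of Lemma 4.** For $|w|\le L$ we have $\|\hat A_w-A_w\|\le(1+\rho/(2L))^L-1\le\rho$. Suppose that $m(y)=1$, $\|y\|\le3$ and $\|y-y_0\|\le2\rho$. Then $\|\hat A_wy-A_wy_0\|\le5\rho$, so (2) gives

$$A'_wy-A_wy_0\in K.$$

Apply this with $y=y_0\in B$, then with $y\in\Pi$ and $y_0\in B$, and finally with $y\in\Pi_{t,s}$ and $y_0\in B_{t,s}$. All the target cones contain $K$, and $B_{n+1,w}\subseteq\Pi$ by Lemma 3(c). Together with Lemma 3(b), this proves the inclusions in (a). Also $m(A'_wy)\le3(1+\rho)+\eta\le4$.

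For (b), put $A'=\sum_aA'_a$. Taking masses shows that the paths of length $l$ from any vertex have total weight $(1+n_o\eta)^l$. For small $\rho$, this is at most $3/2$ whenever $l\le J$. By Lemma 2(a) and continuity, for small $\rho$ each vertex $q$ admits $i$ and $j<J$ with

$$\phi_i\big(A'_{a_i}(A')^jq\big)\ge\frac1{2rJ}=8\gamma.$$

The left side is a sum over the paths of length $j+1$ whose last symbol is $a_i$. Each contributes its weight times the value of $\phi_i$ at its endpoint. Endpoints with $\phi_i<4\gamma$ contribute at most $6\gamma$ in total. The remaining paths end in an exit, and $\phi_i\le2\kappa$ on $\Pi$, so their weight is at least $\gamma/\kappa$.

Extending these paths in all ways to length $J$ does not decrease their total weight. Thus the paths of length $J$ with no exit have weight at most

$$(1+n_o\eta)^J-\gamma/\kappa\le1-\gamma/(2\kappa).$$

It suffices to take $k'=J\lceil(2\kappa/\gamma)\ln(N/\eta^2)\rceil$. □

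**Proof of Lemma 5.** Unrolling (5) and (6) turns (7) into

$$Q=\mathcal L_1(S(c)+Q)+\mathcal L_2Q.$$

Here $\mathcal L_jf=\sum_wb_j(w)\,w\cdot f$, where the coefficients $b_j(w)$ are nonnegative, finitely supported and independent of $Q$. Let $\Lambda_j=\sum_wb_j(w)$. Since $\sum_{w\in W_t}m(A'_wx)=(1+|W_t|\eta)\,m(x)$,

$$0<\Lambda_1=2\kappa\Big(\prod_{t<k}(1+|W_t|\eta)-1\Big)=O(k\eta).$$

Lemma 4(b) gives $\Lambda_2\le(4/\eta)\,N\,(\eta^2/N)=4\eta$. As $k=O(\log(1/\rho))$, we have $\Lambda_1+\Lambda_2\le1/2$ for small $\rho$. Define

$$Q=\sum_{j\ge0}(\mathcal L_1+\mathcal L_2)^j\mathcal L_1S(c).$$

For each $l$, the operator $\mathcal L_1+\mathcal L_2$ at least halves the seminorm $\max_{|v|\le l}|f(v)|$. So the sum converges on every word to a series that solves (7). Its mass is $\Lambda_1/(1-\Lambda_1-\Lambda_2)$. □

**Proof of Lemma 6.** We first record three consequences of (7). Since $K\subseteq\operatorname{cone}\Pi$, that equation shows $Q\in\mathscr C$. For $x\in\Pi$ we have $2\kappa c-x\in K$ by (2). Hence

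$$Q-R_0(x)=R_0(2\kappa c-x)+\frac4\eta\sum_qD_{n+1}(q)\in\mathscr C. \tag{13}$$

Adding $G_0(x)\in\mathscr C$ gives $S(x)+Q\in\mathscr C$. Since $c\in\Pi_{0,i}$, we also have $H_{0,i}(c)\in\mathscr C$. This proves (c).

Second, let $x=\sum_qb_qq$ with $b_q\ge0$ and $m(x)\le4$, so that each $b_q\le4$. Then

$$G_{n+1}(x)+\eta Q=\sum_qb_q\big(G_{n+1}(q)+D_{n+1}(q)\big)+\sum_q(4-b_q)D_{n+1}(q)+\eta R_0(2\kappa c)\in\mathscr C. \tag{14}$$

Third, suppose that $\phi_i(q)\ge4\gamma$. By linearity of $H_{0,i}$,

$$S(q)=h_i+H_{0,i}(q-\gamma c)+\bar H_{0,i}(q)+\big(Q-R_0(q)\big)\in h_i+\mathscr C, \tag{15}$$

where the membership follows from Lemma 3(a) and (13).

We now prove (a). Evaluate (5), (6), (9), (10), and (8) for $t\le n$, at the vertices used to define $\mathscr F$. Every term on their right-hand sides has the form $w\cdot g$ with $g\in\mathscr C$:

- For (5), use Lemma 4(a) and $S(c)+Q\in\mathscr C$.
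- For (6), use $D_k(q')=Q\in\mathscr C$ at the last step.
- For (8), (9) and (10) with $t<n$, use Lemma 4(a) and $Q\in\mathscr C$.
- For the same equations with $t=n$, use Lemma 4(a) and (14).

These members of $\mathscr F$ are therefore nonnegative combinations of ordinary series. By (7), this also proves (b).

For the remaining members, with $n<t<k$, Equations (6) and (8) give

$$\begin{aligned}G_t(q)+D_t(q)={}&\sum_{\text{non-exits}}\beta_q(a,q')\;a\cdot\big[G_{t+1}(q')+D_{t+1}(q')\big]\\&+\sum_{\text{exits}}\beta_q(a,q')\;a\cdot\big[S(q')+R_{t+1}(q')\big]+\eta\sum_aa\cdot Q.\end{aligned}$$

The first bracket lies in $\mathscr C$. When $t+1=k$ it equals $S(q')+Q$, and we use (c). At an exit, (15) gives an index $i$ such that $a=a_i$ and the second bracket lies in $h_i+\mathscr C$. This is the required expansion.

To check masses, unroll (5), (6) and (8)–(10) down to time $k$. Each listed series becomes a finite nonnegative combination of series $w\cdot Q$, $w\cdot(S(c)+Q)$ and $w\cdot S(q)$. All of these have positive mass, so each listed series is zero or has positive mass. This completes (a).

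For (d), unroll (9) and discard the terms $\eta\,m(x)Q$, which have nonnegative mass. On $\operatorname{cone}\Pi$ we have $m(G_{n+1}(x))\ge m(x)$. Summing over the sequences of Lemma 3(d), and using $A'_wx-A_wx\in K$ on $K$, we get

$$m(H_{0,i}(c))\ge\sum m(A'_{w_n}\cdots A'_{w_0}c)\ge\sum c(w_0\dots w_n)\ge c(u_i)\rho^\alpha/2.$$

Since $m(Q)=o(\rho^\alpha)$, part (d) follows from (11). □

**Proof of Theorem 7.** Run the construction with $\alpha=\theta/(2d)$ and $\rho=\epsilon^{1+\theta/d}$. For small $\epsilon$ we have $\epsilon^{1+\theta}\le\rho/(2L)$, so the construction applies to the given estimate, and $\hat x\in\Pi$.

Let $\mathscr D$ be the cone generated by the ordinary series and the series $a_i\cdot h_i$. Lemma 6(a) gives $\mathscr C\subseteq\mathscr D$. Put

$$Q_b=Q(b\,\cdot),\qquad\bar Q=\sum_{a\in\Sigma}a\cdot\sum_{b\in\Sigma}Q_b.$$

Then $m(\bar Q)=n_o\,m(Q)$. By Lemma 6(b), each $Q_b$ is a nonnegative combination of series $v\cdot g$ with $g\in\mathscr F$ and $0\le|v|<L$. Hence $Q_b\in\mathscr D$, and

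$$\bar Q-Q=\sum_{a\ne b}a\cdot Q_b\in\mathscr D.$$

Together with Lemma 6(c), this yields

$$h_i\in\mathscr D-\bar Q,\qquad\hat P=(S(\hat x)+Q)-Q\in\mathscr D-\bar Q. \tag{16}$$

Take as hidden states the ordinary series, the $r$ series $a_i\cdot h_i$, and $\bar Q$. All have positive mass. Normalize them to mass one and list them as $f_1,\dots,f_{n_s}$. Each can be written as

$$f_j=\sum_a(\boldsymbol O)_{aj}\;a\cdot\sum_l(\boldsymbol T)_{lj}f_l \tag{17}$$

in the following way.

- An ordinary state $(av)\cdot g$ emits $a$ and continues with the normalization of $v\cdot g\in\mathscr D$. Its column of $\boldsymbol T$ is nonnegative.
- The state $\bar Q$ emits a uniform symbol and continues with the normalization of $\sum_bQ_b\in\mathscr D$. Its column is nonnegative.
- The state $a_i\cdot h_i$ emits $a_i$ and continues with $h_i/m(h_i)$. By (16), its column has the single negative entry $-m(\bar Q)/m(h_i)$, in the row of $\bar Q$.

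Likewise, (16) gives $\hat P=\sum_j(\boldsymbol\pi)_jf_j$, with the single negative coefficient $-m(\bar Q)$. Taking masses shows that all columns sum to one.

Equation (17) says that $f_j(av)=(\boldsymbol O)_{aj}\sum_l(\boldsymbol T)_{lj}f_l(v)$. By induction on word length, $f_j$ is the series (1) with the $j$-th unit vector as initial vector. Therefore $f_{\boldsymbol z}=\hat P$.

Finally, Lemmas 5 and 6(d) and the bound $|\mathscr F|=O(kN)$ give

$$|\boldsymbol z|_-=O\big(\rho^{1-\alpha}\log(1/\rho)\big),\qquad n_s=O\big(\rho^{-(d-2)/2}\log(1/\rho)\big).$$

We have $(1+\theta/d)(1-\alpha)>1$ and $(1+\theta/d)(d-2)/2<(d-2)/2+\theta$. Both claimed bounds follow for small $\epsilon$. □

**Proof of Theorem 9.** Let $\Sigma_j$ be the alphabet of $P_j$. By stationarity, $P_j=r\sum_{a\in\Sigma_j}A_aP$. So $V$ is the direct sum of the spaces associated with the $P_j$. Each contributes one dimension to $\ker(I-A)$, by Section 2.1.

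Let $\boldsymbol z$ generate $P$. Call a state *flawed* if its column in $\boldsymbol O$ or $\boldsymbol T$ has a negative entry. For a state $s$, put

$$\mu_j(s)=\|(\boldsymbol T)_s\|_1\sum_{a\in\Sigma_j}|(\boldsymbol O)_{as}|.$$

Unflawed states have $\mu_j(s)\le1$. If the two columns of $s$ have negativities $e_1$ and $e_2$, then

$$\sum_j\mu_j(s)=(1+2e_1)(1+2e_2)\le(1+|\boldsymbol z|_-)^2<2.$$

Thus $\mu_j(s)\ge1$ for at most one $j$. Suppose that fewer than $r$ states are flawed. Then we can fix $j$ with $\mu_j(s)<1$ for every flawed $s$. When $r=1$ there are no flawed states, so this step needs no bound on $|\boldsymbol z|_-$.

Define

$$\boldsymbol M=\boldsymbol T\sum_{a\in\Sigma_j}\operatorname{diag}(\boldsymbol o_a),\qquad\boldsymbol M_+=|\boldsymbol T|\sum_{a\in\Sigma_j}\operatorname{diag}(|\boldsymbol o_a|),$$

with absolute values taken entrywise. The matrix $\boldsymbol M_+$ has column sums $\mu_j(s)\le1$, and $|\boldsymbol M|\le\boldsymbol M_+$.

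Call a communicating class of $\boldsymbol M_+$ *recurrent* if it is closed and all its column sums equal one. The states of such a class are unflawed and emit only symbols of $\Sigma_j$. They form a valid irreducible HMM, whose stationary output is an ergodic process $\nu_l$ on $\Sigma_j$. On the states outside recurrent classes, $\boldsymbol M_+$ has spectral radius less than one.

Since $\|\boldsymbol M\|_1\le1$, the Cesàro averages of $\boldsymbol M^t\boldsymbol\pi$ converge to a fixed vector of $\boldsymbol M$. This vector vanishes outside the recurrent classes. It is therefore a linear combination of their stationary distributions.

For every nonempty word $v$ over $\Sigma_j$ and every $t$, stationarity gives

$$P_j(v)/r=\sum_{u\in\Sigma_j^t}P(uv).$$

The right side is the value of (1) at $v$ with initial vector $\boldsymbol M^t\boldsymbol\pi$. Averaging over $t$ shows that $P_j$ is a linear combination of the $\nu_l$. Distinct stationary ergodic measures are mutually singular, and hence linearly independent. So $P_j=\nu_l$ for some $l$, which contradicts the assumption that no valid HMM generates $P_j$. □
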